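\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}_\alpha}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Bregman superquantiles. Which ones preserve convexity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a loss that is jointly convex in a random input and in a design parameter. We ask for which generators $\gamma$ its Bregman superquantile is always a quasi-convex function of the design, and we answer for every input density and every level $\alpha$. Under a finiteness assumption there are exactly two cases. Either $\gamma'$ is convex, or $\gamma'$ is bounded above and $(\sup\gamma'-\gamma')^{-s}$ is convex, where $s\le 1$ is a Brunn--Minkowski exponent of the input. For the homogeneous superquantile of order $p$, the condition reads $p\geq 1$ or $p\leq -1/s$. The geometric superquantile therefore fails for every input, and we show that it fails by an unbounded factor. The harmonic superquantile works for Gaussian and Cauchy inputs exactly when $\alpha\geq 1/2$. For log-concave inputs the sharp condition on negative orders is $p\le -1/\alpha$, and the harmonic superquantile is quasi-convex up to the sharp factor $(1-\alpha)/(\alpha\ln(1/\alpha))$, in every dimension.
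\end{abstract}

\maketitle

\section{Introduction}

\subsection{Aim and scope}

The Bregman superquantile of Labopin-Richard, Gamboa, Garivier and Iooss \cite{LGGI} is the superquantile computed in the scale $\gamma'$, where $\gamma$ is a strictly convex function. Its geometric and harmonic versions are finite for Cauchy and Pareto losses, and they are then easier to estimate than the classical superquantile. They are proposed in \cite{LGGI} as safety criteria for the output of a simulation code.

A safety criterion is also something one minimizes over designs. This article determines the Bregman superquantiles for which such a problem keeps its convexity, in the sense that the designs meeting a given bound form a convex set. For log-concave inputs, both the quantile and the classical superquantile have this property. The geometric and harmonic superquantiles lie between these two, so one might expect the same of them. We find instead a gap of forbidden orders. It always contains the geometric superquantile, and in the most favourable case its endpoints are the harmonic and the classical ones.

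The rest of the introduction sets up the problem and reviews what is known. Section 2 gives the classification of generators and measures the size of the failure inside the gap. Section 3 computes the resulting thresholds for usual inputs, and Section 4 gives numerical values. The proofs are gathered in Section 5.

\subsection{Measures of risk in convex design}

Throughout, $\alpha\in\,]0,1[$ is fixed, $X$ is a random vector in $\R^n$ with distribution $\mu$, and $I\subset\R$ is an open interval that is unbounded above. For points or sets we write $y_\lambda=(1-\lambda)y_0+\lambda y_1$ and $A_\lambda=(1-\lambda)A_0+\lambda A_1$, with $\lambda\in[0,1]$.

\begin{definition}
A \emph{convex code} is a jointly convex map $f:\R^n\times\Theta\to I$, where $\Theta$ is a convex subset of some $\R^d$. Given a measure of risk $\mathcal R$, the \emph{risk function} of $f$ is $R_f(\theta):=\mathcal R(f(X,\theta))$. It is \emph{quasi-convex} if
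$$R_f(\theta_\lambda)\le\max\big(R_f(\theta_0),R_f(\theta_1)\big)\qquad(\theta_0,\theta_1\in\Theta,\ \lambda\in[0,1]).$$
\end{definition}

Two classical mechanisms produce such a property. The first ignores the input. The superquantile is a monotone convex functional, so its risk functions are convex \cite{RU}, which is a main reason for its use in reliability-based design \cite{RR}. Similarly, certainty equivalents built on a convex loss are quasi-convex \cite{CMMM}. See \cite{PP} for the exact description of the subadditive ones.

The second mechanism uses the input. By the theorems of Pr\'ekopa \cite{Pre} and Borell \cite{Bor}, the quantile has convex risk functions when $\mu$ is log-concave, or more generally $\kappa$-concave. The Borell--Brascamp--Lieb inequality \cite{Bor,BL} gives quasi-convexity for the untruncated power mean of order $p\le-1/\kappa$ when $\kappa>0$. This requires a compactly supported input and $p\le -n$. For Bregman superquantiles with a non-convex $\gamma'$, we know of no earlier condition, sufficient or necessary.

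\begin{remark}
Two of our steps rest on known ideas. We pass from sets to functions with the Borell--Brascamp--Lieb inequality, and a general theory of such liftings is developed in \cite{MMRR}. The alternative in Section \ref{sec:bounded} is a case of the theorem of Debreu and Koopmans on separable quasi-convex functions \cite{DK,CL}, which was applied to measures of risk in \cite{ABM}. We include a short proof of that case.
\end{remark}

\section{Admissible generators}

\subsection{Bregman superquantile and excess mass}

A \emph{generator} is a differentiable strictly convex function $\gamma$ on $I$. Thus $\phi:=\gamma'$ is continuous and strictly increasing, and we assume no further smoothness. Domains bounded above are of no interest here, because a convex function on $\R^n$ that is bounded above is constant.

For a random variable $Y$ with values in $I$ and quantile function $F_Y^{-1}$, the Bregman superquantile is
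$$Q^\gamma_\alpha(Y):=\phi^{-1}\left(\frac1{1-\alpha}\int_\alpha^1\phi\big(F_Y^{-1}(u)\big)\,du\right)\in I\cup\{+\infty\}.$$
When $F_Y$ is continuous, this is the definition of \cite{LGGI}. When $\phi$ is bounded above, we set
$$\Psi:=\sup\phi-\phi .$$

For $z>0$, let $L_s(z):=(z^s-1)/s$ and $L_0(z):=\ln z$. The choice $\phi=L_p$ on $]0,+\infty[$ gives the homogeneous Bregman superquantile \emph{of order $p$}, denoted by $Q^{(p)}_\alpha$. The orders $1$, $0$ and $-1$ give the classical, geometric and harmonic superquantiles.

The power mean of $z_0,z_1>0$ is
$$M_s^\lambda(z_0,z_1):=L_s^{-1}\big((1-\lambda)L_s(z_0)+\lambda L_s(z_1)\big).$$
A positive function $w$ is \emph{$s$-concave} if $w(y_\lambda)\ge M^\lambda_s(w(y_0),w(y_1))$. In particular, $\Psi$ is $(-s)$-concave when $\Psi^{-s}$ is convex if $s>0$, and when $\ln\Psi$ is concave if $s=0$.

The input will enter the classification through a single number.

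\begin{definition}
The \emph{excess mass} of a set $A$ is $H(A):=(\mu(A)-\alpha)_+$. Let $\K$ be the family of compact convex sets with $H(A)>0$. The \emph{exponent} $s_\alpha(\mu)$ is the supremum of the real numbers $s$ such that
\begin{equation}\label{BM}
H(A_\lambda)\ge M_s^\lambda\big(H(A_0),H(A_1)\big)\qquad(A_0,A_1\in\K,\ \lambda\in[0,1]).
\end{equation}
It is $-\infty$ if there is no such $s$.
\end{definition}

Power means are continuous and nondecreasing in $s$, so \eqref{BM} holds exactly for the real numbers $s\le s_\alpha(\mu)$.

\subsection{Classification}

We call $\gamma$ \emph{admissible} for $(\mu,\alpha)$ if $R_f(\theta)=Q_\alpha^\gamma(f(X,\theta))$ is quasi-convex for every convex code $f$. We work under two assumptions.

\begin{itemize}
\item[\textbf{H1)}] The distribution $\mu$ has a density.
\item[\textbf{H2)}] $\E\,\phi(c+S|X|)<+\infty$ for all $c\in I$ and $S>0$.
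\end{itemize}

\begin{remark}
Assumption \textbf{H2} says that Lipschitz codes have finite risk. It is automatic when $\phi$ is bounded above. Some assumption of this kind is needed. If $X$ is Cauchy and $\phi$ grows at least linearly, the risk is infinite unless $f(\cdot,\theta)$ is constant, and $\gamma$ is admissible for a trivial reason.
\end{remark}

\begin{theorem}\label{main}
Assume \textbf{H1} and \textbf{H2}, and let $s:=s_\alpha(\mu)$. Then $s\le1$, and the following statements are equivalent.
\begin{itemize}
\item[a)] The generator $\gamma$ is admissible for $(\mu,\alpha)$.
\item[b)] For every convex code $f$, every local minimum of $R_f$ with finite value is global.
\item[c)] One of the two following conditions holds:
\begin{itemize}
\item[i)] $\gamma'$ is convex;
\item[ii)] $\gamma'$ is bounded above, $s\ge0$, and $\sup\gamma'-\gamma'$ is $(-s)$-concave.
\end{itemize}
\end{itemize}
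The equivalence remains true if one only allows codes for which every $f(X,\theta)$ has a continuous distribution.
\end{theorem}

The two cases of c) exclude each other. For $p<0$ and $\phi=L_p$ we have $\Psi(y)=y^p/|p|$, which is $(-s)$-concave for some $s\geq 0$ exactly when $s|p|\ge1$. This gives the homogeneous case.

\begin{corollary}\label{power}
Under \textbf{H1} and \textbf{H2}, the order $p$ is admissible if and only if
$$p\ge1,\qquad\text{or}\qquad s_\alpha(\mu)>0\ \text{ and }\ p\le-\frac1{s_\alpha(\mu)}.$$
In particular, no order in $]-1,1[$ is admissible, whatever the input and the level.
\end{corollary}

We next measure the failure. The \emph{defect} $C^{(p)}_\alpha(\mu)\in[1,+\infty]$ is the smallest $C$ such that
$$R_f(\theta_\lambda)\le C\max\big(R_f(\theta_0),R_f(\theta_1)\big)$$
for all risk functions of order $p$. For $s>0$, its counterpart for sets is
$$\Gamma_s:=\sup_{A_0,A_1\in\K,\ \lambda\in[0,1]}\frac{(1-\lambda)H(A_0)^s+\lambda H(A_1)^s}{H(A_\lambda)^s}\in[1,+\infty].$$

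\begin{theorem}\label{defect}
Assume \textbf{H1}, and \textbf{H2} for $\phi=L_p$.
\begin{itemize}
\item[i)] If $0<p<1$, then $1<C_\alpha^{(p)}(\mu)\le2^{1/p-1}$.
\item[ii)] If $-1<p\le0$, then $C_\alpha^{(p)}(\mu)=+\infty$.
\item[iii)] For every $p<0$, we have $C_\alpha^{(p)}(\mu)=\Gamma_{-1/p}$.
\end{itemize}
\end{theorem}

\subsection{Remarks on related properties}

One may ask for convex risk functions rather than quasi-convex ones. Outside case i), a single family remains.

\begin{proposition}\label{convex}
Assume that $\gamma'$ is not convex. The risk functions of all convex codes are convex, for all inputs with a log-concave density, if and only if $\gamma'(y)=b-ce^{-ry}$ for some $b\in\R$ and $c,r>0$.
\end{proposition}

The failure of the geometric superquantile requires outputs that vary over a wide range.

\begin{proposition}\label{range}
Assume \textbf{H1} and $s:=s_\alpha(\mu)\ge0$. Let $0<m<M<e^{1+s}m$. Let $f$ be a positive convex code such that, for every $\theta$, the $\alpha$-quantile of $f(X,\theta)$ is at least $m$ and $f(X,\theta)\le M$ almost surely. Then the geometric risk function of $f$ is quasi-convex.
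\end{proposition}

\begin{remark}
Proposition 2.1 iii) of \cite{LGGI} states that $Q^\gamma_\alpha$ is subadditive when $\gamma'$ is concave and subadditive. This would make the orders $0<p<1$ admissible, but the statement is not correct. If $Y$ is uniform on $[1,2]$, the strict reverse Minkowski inequality gives
$$Q^{(p)}_\alpha(2Y+1)>Q^{(p)}_\alpha(Y)+Q^{(p)}_\alpha(Y+1)\qquad\text{for every }p<1.$$
The estimation results of \cite{LGGI} do not use that statement.
\end{remark}

\section{The exponent of usual inputs}

The exponent and the defect are invariant under invertible affine maps of the input.

\subsection{Log-concave and $\kappa$-concave inputs}

A distribution $\mu$ is $\kappa$-concave if $\mu(A_\lambda)\ge M^\lambda_\kappa(\mu(A_0),\mu(A_1))$ for all sets of positive mass. Under \textbf{H1}, this means that $\kappa\le1/n$ and that $\mu$ has a $\kappa/(1-n\kappa)$-concave density on a convex support \cite{Bor}. The log-concave case is $\kappa=0$, and negative values of $\kappa$ allow heavy tails.

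\begin{proposition}\label{kappa}
If $\mu$ satisfies \textbf{H1} and is $\kappa$-concave for some $\kappa\in\R$, then
$$s_\alpha(\mu)\ge\alpha+\kappa(1-\alpha),\qquad C^{(-1)}_\alpha(\mu)\le\frac{\kappa(1-\alpha)}{\alpha^{1-\kappa}-\alpha}.$$
For $\kappa=0$ the last quotient is read as $(1-\alpha)/(\alpha\ln(1/\alpha))$. Both bounds are equalities for:
\begin{itemize}
\item[i)] the uniform distribution on any convex body of $\R^n$, with $\kappa=1/n$;
\item[ii)] $n$ independent exponential variables, with $\kappa=0$;
\item[iii)] the Pareto density $ax^{-a-1}$ on $[1,+\infty[$, with $\kappa=-1/a$.
\end{itemize}
\end{proposition}

Hence the orders that are admissible for all log-concave densities are exactly
$$p\ge1\qquad\text{and}\qquad p\le-1/\alpha .$$
Removing the mass $\alpha$ improves the exponent $\kappa\le 1/n$ to a value that stays close to $1$ in every dimension when $\alpha$ is close to $1$.

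\begin{remark}
The joint distribution matters. For two independent Pareto inputs, the quadrants with corners $(1,t)$ and $(t,1)$ have mass $t^{-a}$. Their midpoint has the smaller mass $((1+t)/2)^{-2a}$ when $t>1$. Taking $t$ close to $1$ gives $s_\alpha(\mu)=-\infty$ at every level, so only case i) of Theorem \ref{main} occurs.
\end{remark}

\subsection{Inputs for which the harmonic superquantile is admissible}

By Corollary \ref{power}, these are the inputs with $s_\alpha(\mu)=1$. For them, Theorem \ref{main} takes a simple form. A generator is admissible exactly when, up to an additive constant,
$$\gamma'=g\qquad\text{or}\qquad\gamma'=-1/g,$$
with $g$ convex and strictly increasing, and positive in the second case. Thus \emph{up to a convex change of scale, the classical and harmonic superquantiles are the only admissible ones.}

\begin{proposition}\label{gauss}
\begin{itemize}
\item[i)] Let $\mu$ be the standard Gaussian distribution or a spherical Student distribution on $\R^n$, the Cauchy distribution included. Let $T$ be the distribution function of $X_1$. Then
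$$s_\alpha(\mu)=1-\sup_{t:\,T(t)>\alpha}\frac{(T(t)-\alpha)\,T''(t)}{T'(t)^2}.$$
In particular, $s_\alpha(\mu)=1$ if and only if $\alpha\ge1/2$.
\item[ii)] Let $\mu$ be a finite mixture of log-concave densities that are positive on $\R^n$. Then $s_\alpha(\mu)=1$ for all $\alpha$ close enough to $1$.
\end{itemize}
\end{proposition}

Part i) rests on Ehrhard's inequality \cite{Ehr} and on its recent extension to Student distributions \cite{HTW,BMZ}. Part ii) uses the spherical-radial argument from the theory of eventual convexity \cite{vAM,LAMR}.

\section{Numerical values}

Table \ref{tab} evaluates the formulas of Section 3 at the level $\alpha=0.95$ used in \cite{LGGI}. The nuclear safety example of that paper has ten log-uniform inputs. When such inputs are independent, their logarithms are uniform on a box. The second row then covers every code that is jointly convex in the logarithms of the inputs and in the design.

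\begin{table}[ht]
\caption{Exponent, critical order and defects for $\alpha=0.95$ (rounded).}\label{tab}
\begin{tabular}{l|c|c|c|c}
Input & $s_\alpha(\mu)$ & $-1/s_\alpha(\mu)$ & Harmonic defect & Geometric defect\\ \hline
Gaussian or Cauchy & $1$ & $-1$ & $1$ & $+\infty$\\
Uniform, $n=10$ & $0.955$ & $-1.047$ & $1.023$ & $+\infty$\\
Exponential & $0.950$ & $-1.053$ & $1.026$ & $+\infty$\\
Pareto, $a=2.5$ & $0.930$ & $-1.075$ & $1.037$ & $+\infty$\\
Pareto, $a=1.5$ & $0.917$ & $-1.091$ & $1.044$ & $+\infty$\\
Pareto, $a=0.5$ & $0.850$ & $-1.176$ & $1.080$ & $+\infty$
\end{tabular}
\end{table}

The gap can be seen on a piecewise affine code. Let $X$ be uniform on $[-19,1]$, so that its upper $5\%$ tail is $[0,1]$, and let
$$f(x,\theta)=10^{-3}+\theta+10^3\,(2x-1-\theta)_+,\qquad\theta\in[0,1].$$
Direct integration gives the following values of $R_f$. Only the geometric row violates quasi-convexity.
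$$\begin{array}{l|ccc}
 &\theta=0&\theta=1/2&\theta=1\\ \hline
\text{classical}&250.001&63.001&1.001\\
\text{geometric}&0.607&2.197&1.001\\
\text{harmonic}&0.002&0.666&1.001
\end{array}$$

\section{Proofs}

Assumption \textbf{H1} is in force throughout. We write $F$ for the distribution function of $X_1$, which is absolutely continuous.

\subsection{Tools}

\subsubsection{The Borell--Brascamp--Lieb inequality}

We use two one-dimensional cases of this inequality (\cite{Bor,BL}, see also \cite[Section 10]{Gar}). Let $\lambda\in\,]0,1[$, and let $w,w_0,w_1\ge0$ be measurable on $\R$ with $0<\int w_i<+\infty$. Assume that $w(t_\lambda)\ge M_r^\lambda(w_0(t_0),w_1(t_1))$ whenever $w_0(t_0)w_1(t_1)>0$. Then
\begin{equation}\label{BBL}
\int w\ge\min\Big(\int w_0,\int w_1\Big)\ \text{ if }r=-1,\qquad
\int w\ge M_0^\lambda\Big(\int w_0,\int w_1\Big)\ \text{ if }r=0.
\end{equation}
The second case is the Pr\'ekopa--Leindler inequality.

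\subsubsection{From sets to codes and back}

Neither \eqref{BM} nor $\Gamma_s$ changes if one allows all closed convex sets of mass greater than $\alpha$. To see this, intersect $A_0$ and $A_1$ with a ball and let its radius tend to infinity.

When $\phi$ is bounded above, we have $\Psi(y)=\int_I\mathbf 1_{y\le t}\,d\phi(t)$, and Fubini's theorem gives
\begin{equation}\label{layer}
(1-\alpha)\,\Psi\big(Q_\alpha^\gamma(Y)\big)=\int_\alpha^1\Psi\big(F_Y^{-1}(u)\big)\,du=\int_I\big(\P(Y\le t)-\alpha\big)_+\,d\phi(t).
\end{equation}
This quantity is positive and finite.

\begin{lemma}\label{lift}
\begin{itemize}
\item[i)] For every $s>0$, we have $C_\alpha^{(-1/s)}(\mu)\le\Gamma_s$.
\item[ii)] If $s_\alpha(\mu)\ge0$ and $\phi(y)=-e^{-y}$ on $\R$, then all risk functions are convex.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a convex code $f$, two designs $\theta_0,\theta_1$ and $\lambda\in\,]0,1[$. For $i\in\{0,\lambda,1\}$, let
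$$B_i(t):=\{x:f(x,\theta_i)\le t\},\qquad H_i(t):=H(B_i(t)).$$
These sets are closed and convex. By joint convexity of $f$,
\begin{equation}\label{incl}
(1-\lambda)B_0(t_0)+\lambda B_1(t_1)\subset B_\lambda(t_\lambda).
\end{equation}

i) Assume $\Gamma_s<+\infty$ and put $k:=1/s$. When $H_0(t_0)H_1(t_1)>0$, inclusion \eqref{incl} gives
$$\Gamma_sH_\lambda(t_\lambda)^s\ge(1-\lambda)H_0(t_0)^s+\lambda H_1(t_1)^s .$$
Let $w_i(t):=t^{-k-1}H_i(t)\mathbf 1_{t>0}$. The function $P(t,h):=t^{k+1}h^{-k}$ is convex on $]0,+\infty[^2$, being the perspective of $t^{k+1}$, and it decreases in $h$. Therefore
$$\frac1{\Gamma_s^k\,w_\lambda(t_\lambda)}=P\big(t_\lambda,\Gamma_sH_\lambda(t_\lambda)^s\big)\le\frac{1-\lambda}{w_0(t_0)}+\frac\lambda{w_1(t_1)}.$$
By \eqref{BBL} with $r=-1$, we get $\Gamma_s^k\int w_\lambda\ge\min(\int w_0,\int w_1)$. By \eqref{layer}, $k\int w_i=(1-\alpha)R_f(\theta_i)^{-k}$. Hence $R_f(\theta_\lambda)\le\Gamma_s\max(R_f(\theta_0),R_f(\theta_1))$.

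ii) Let $w_i(t):=e^{-t}H_i(t)$. By \eqref{incl} and \eqref{BM} with $s=0$, inequality \eqref{BBL} applies with $r=0$. We conclude because $\int w_i=(1-\alpha)e^{-R_f(\theta_i)}$.
\end{proof}

\begin{lemma}\label{test}
Let $\phi$ be bounded above, $A_0,A_1\in\K$ and $y_0,y_1\in I$. For $S>0$,
$$f_S(x,\lambda):=y_\lambda+S\dist(x,A_\lambda)$$
is a convex code on $\R^n\times[0,1]$ with a continuous risk function, and
$$(1-\alpha)\,\Psi\big(R_{f_S}(\lambda)\big)\underset{S\to+\infty}{\longrightarrow}\Psi(y_\lambda)H(A_\lambda).$$
\end{lemma}

\begin{proof}
The set $\{(z,\lambda):z\in A_\lambda\}$ is convex, so $f_S$ is jointly convex. It is Lipschitz in $\lambda$, uniformly in $x$, and the continuity of $R_{f_S}$ follows by dominated convergence. The probability $\P(f_S(X,\lambda)\le t)$ is zero for $t<y_\lambda$ and tends to $\mu(A_\lambda)$ for $t\ge y_\lambda$. The limit follows by dominated convergence in \eqref{layer}.
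\end{proof}

\subsubsection{Two elementary lemmas}

\begin{lemma}\label{slab}
For $s>1$ we have $\Gamma_s=+\infty$. In particular, $s_\alpha(\mu)\le1$.
\end{lemma}

\begin{proof}
Choose $b$ with $F(b)>\alpha$ at which $F$ has a finite positive derivative. Then choose $b'<b$ with $F(b)-F(b')=\alpha$. The slab $B(h):=\{x:b'\le x_1\le b+h\}$ has positive excess mass for $h>0$, and $H(B(h))\sim F'(b)h$ as $h\to0$.

Suppose that $\Gamma_s$ is finite. Taking $A_0=B(\varepsilon)$ and $A_1=B(1)$, and letting $\varepsilon\to0$, we get $\Gamma_sH(B(\lambda))^s\ge\lambda H(B(1))^s$. This is false for small $\lambda$.
\end{proof}

\begin{lemma}\label{touch}
Let $v$ be a continuous function on an interval, and assume that $v$ is not convex. Then there are an interior point $y_*$ and $c\in\R$ such that $v(y)<v(y_*)+c(y-y_*)$ for all $y\ne y_*$ close to $y_*$.
\end{lemma}

\begin{proof}
On some compact subinterval, $v$ exceeds its chord $\ell$ somewhere. For small $\varepsilon>0$, the maximum of $v(y)-\ell(y)+\varepsilon y^2$ on this subinterval is attained at an interior point $y_*$. On the subinterval we then have $v(y)\le v(y_*)+c(y-y_*)-\varepsilon(y-y_*)^2$ for a suitable $c$.
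\end{proof}

\subsection{Proof of Theorem \ref{main}: sufficiency}

We show that c) implies a) and b).

In case i), the map $\phi\circ f$ is jointly convex. By the formula of Rockafellar and Uryasev \cite{RU},
$$\phi(R_f(\theta))=\inf_{c\in\R}\Big\{c+\frac1{1-\alpha}\E\big(\phi(f(X,\theta))-c\big)_+\Big\}.$$
This is a convex function of $\theta$, which gives a) and b).

In case ii) with $s>0$, the function $g:=\Psi^{-s}$ is positive, convex and increasing. So $g\circ f$ is a positive convex code, and the definitions give
$$g(R_f(\theta))=Q_\alpha^{(-1/s)}\big(g(f(X,\theta))\big).$$
Since $\Gamma_s=1$, Lemma \ref{lift} i) gives a). When $s=0$, we argue in the same way with $g:=-\ln\Psi$ and Lemma \ref{lift} ii).

It remains to prove b) in case ii). Suppose that $R_f(\theta_1)<R_f(\theta_0)$. By \eqref{layer}, the map $\varepsilon\mapsto Q^\gamma_\alpha(Y+\varepsilon)$ is continuous and strictly increasing on $[0,+\infty[$. Choose $\varepsilon>0$ with $Q^\gamma_\alpha(f(X,\theta_1)+\varepsilon)\le R_f(\theta_0)$, and apply a) to the code $(x,\lambda)\mapsto f(x,\theta_\lambda)+\lambda\varepsilon$. For $\lambda\in\,]0,1]$ we obtain
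$$R_f(\theta_\lambda)<Q^\gamma_\alpha\big(f(X,\theta_\lambda)+\lambda\varepsilon\big)\le R_f(\theta_0).$$
Thus $\theta_0$ is not a local minimum.

\subsection{Proof of Theorem \ref{main}: necessity when $\gamma'$ is bounded above}\label{sec:bounded}

Assume that $\phi$ is bounded above and that all the codes of Lemma \ref{test} have quasi-convex risk functions. We prove ii). Letting $S\to+\infty$ gives
\begin{equation}\label{prod}
\Psi(y_\lambda)H(A_\lambda)\ge\min\big(\Psi(y_0)H(A_0),\Psi(y_1)H(A_1)\big)\qquad(y_i\in I,\ A_i\in\K).
\end{equation}

\medskip
\textbf{Step 1: for each $\sigma\in\R$, either $\Psi$ is $(-\sigma)$-concave or \eqref{BM} holds with exponent $\sigma$.}

Suppose that both fail. Then $L_\sigma(1/\Psi)$ is not convex. Moreover, there are $A_0,A_1\in\K$ such that $L_\sigma\circ h$ is not concave, where $h(\lambda):=H(A_\lambda)$. The function $h$ is positive by \eqref{prod} and continuous by \textbf{H1}.

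For a constant $\beta>0$, $L_\sigma(\beta z)$ is an increasing affine function of $L_\sigma(z)$. So Lemma \ref{touch} provides $y_*\in I$, $\lambda_*\in\,]0,1[$ and $c,d\in\R$ such that
$$L_\sigma\Big(\frac{\Psi(y_*)}{\Psi(y)}\Big)<c\,(y-y_*),\qquad
L_\sigma\Big(\frac{h(\lambda)}{h(\lambda_*)}\Big)>d\,(\lambda-\lambda_*)$$
on punctured neighbourhoods of $y_*$ and $\lambda_*$. Since $\Psi$ is decreasing, $c>0$.

For small $\varepsilon>0$, put $\lambda_\pm:=\lambda_*\pm\varepsilon$ and $y_\pm:=y_*\pm\varepsilon d/c$. Then
$$L_\sigma\Big(\frac{\Psi(y_*)}{\Psi(y_\pm)}\Big)\le\pm\varepsilon d<L_\sigma\Big(\frac{h(\lambda_\pm)}{h(\lambda_*)}\Big).$$
Hence $\Psi(y_*)h(\lambda_*)<\Psi(y_\pm)h(\lambda_\pm)$ for both signs. But $y_*$ is the midpoint of $y_-$ and $y_+$, and $A_{\lambda_*}=\frac12(A_{\lambda_-}+A_{\lambda_+})$. This contradicts \eqref{prod}.

\medskip
\textbf{Step 2: identification of the exponent.}

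For $\sigma<0$, the function $\Psi^{-\sigma}$ is positive and strictly decreasing on an interval unbounded above, so it is not concave. By Step 1, inequality \eqref{BM} holds for every negative exponent, and $s\ge0$. For $\sigma>s$, inequality \eqref{BM} fails, so $\Psi$ is $(-\sigma)$-concave. Since $s\le1$ by Lemma \ref{slab}, we may let $\sigma$ decrease to $s$. This gives ii).

\subsection{Proof of Theorem \ref{main}: necessity when $\gamma'$ is unbounded above}

The next lemma transfers any lack of convexity of $\phi$ to a risk function, whatever the input.

\begin{lemma}\label{unbounded}
Assume \textbf{H2} and $\sup\phi=+\infty$. Let $y_-<y_+$ be points of $I$ with midpoint $y$, and let
$$0\le K<\phi(y)-\tfrac12\big(\phi(y_-)+\phi(y_+)\big).$$
Then there is a convex code $f$ on $\R^n\times[0,1]$, equal to the maximum of two affine functions, such that $R_f$ is finite and continuous and
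$$\phi\big(R_f(1/2)\big)>K+\max\big(\phi(R_f(0)),\phi(R_f(1))\big).$$
\end{lemma}

\begin{proof}
\textbf{Step 1: choice of the constants.}
Choose $\tau_0$ with $\alpha<F(\tau_0)<1$, and put $\eta:=(F(\tau_0)-\alpha)/(1-\alpha)$. We take $\eta$ so close to $1$ that
$$D_-:=\eta\big(\phi(y)-\phi(y_-)\big)-K\ >\ D_+:=\phi(y_+)-\phi(y)+K\ >0 .$$
Fix an integer $N$ with $ND_->(N+1)D_+$. Since $F$ is continuous and $F(\tau_0)<1$, there are $h_1>0$ and $\tau_1$ such that
$$\tau_1-N(N+1)h_1\ge\tau_0,\qquad F(\tau_1+h_1)>F(\tau_1).$$

\medskip
\textbf{Step 2: a code with two parameters.}
For $S>0$, consider the convex code $\max(z,\,y_-+S(x_1-\tau))$ with design $(z,\tau)\in[y_-,y_+]\times\R$. The image of its risk function under $\phi$ is
$$V(z,\tau):=\frac1{1-\alpha}\int_\alpha^1\phi\Big(\max\big(z,\ y_-+S(F^{-1}(u)-\tau)\big)\Big)\,du .$$
By \textbf{H2}, $V$ is finite and continuous. Put $G(\tau):=V(y,\tau)$.

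The integrand is nondecreasing in $z$, and its increments in $z$ are at most those of $\phi$. It equals $\phi(z)$ when $u\le F(\tau_0)$ and $\tau\ge\tau_0$. Hence, for $\tau\ge\tau_0$,
\begin{equation}\label{incr}
K+V(y_-,\tau)\le G(\tau)-D_-,\qquad K+V(y_+,\tau)\le G(\tau)+D_+ .
\end{equation}

Call an interval $[\tau,\tau+h]$ \emph{steep} if $G(\tau)-G(\tau+h)>D_+$. By Fubini's theorem,
$$G(\tau_1)-G(\tau_1+h_1)=\frac1{1-\alpha}\int_y^{+\infty}\Big[F\Big(\tau_1+h_1+\frac{t-y_-}S\Big)-F\Big(\tau_1+\frac{t-y_-}S\Big)\Big]\,d\phi(t).$$
As $S\to+\infty$, the integrand tends to a positive constant, and $d\phi$ has infinite mass on $[y,+\infty[$. By Fatou's lemma the integral tends to $+\infty$. We fix $S$ so that $[\tau_1,\tau_1+h_1]$ is steep.

\medskip
\textbf{Step 3: a descent.}
Restrict the code to the segment from $(y_-,\tau-h)$ to $(y_+,\tau+h)$, where $h>0$ and $\tau-h\ge\tau_0$. Suppose that none of these restrictions satisfies the conclusion. Then \eqref{incr} gives
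$$G(\tau)\le\max\big(G(\tau-h)-D_-,\ G(\tau+h)+D_+\big)\qquad(\tau-h\ge\tau_0).$$
So if $[\tau,\tau+h]$ is steep and $\tau-h\ge\tau_0$, then $G$ decreases by at least $D_-$ on $[\tau-h,\tau]$. In particular, this interval is steep too.

Now let $[\tau,\tau+h]$ be a steep interval satisfying
\begin{equation}\label{room}
\tau-N(N+1)h\ge\tau_0 .
\end{equation}
Applying the previous observation $N$ times, we see that $G$ decreases by at least $ND_->(N+1)D_+$ on $[\tau-Nh,\tau]$. Cut this interval into $N+1$ equal pieces. One of them, say $[\tau',\tau'+h']$, is steep. Its length is $h'=Nh/(N+1)$, and it satisfies \eqref{room} because
$$\tau'-N(N+1)h'\ge\tau-Nh-N^2h\ge\tau_0 .$$
Starting from $[\tau_1,\tau_1+h_1]$, we obtain arbitrarily short steep intervals inside $[\tau_0,\tau_1+h_1]$. This contradicts the uniform continuity of $G$ on that set.
\end{proof}

A continuous function that is not convex is not midpoint convex. So if $\phi$ is unbounded above and not convex, Lemma \ref{unbounded} applies with $K=0$, and $\gamma$ is not admissible.

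\subsection{Proof of Theorem \ref{main}: conclusion}

Suppose that c) fails. The two previous subsections give a Lipschitz convex code on $\R^n\times[0,1]$ whose risk function $R$ is finite, continuous and not quasi-convex. So a) fails.

By \textbf{H2} and dominated convergence, these properties of $R$ persist if we add $\varepsilon\sqrt{1+|x|^2}$ to the code, with $\varepsilon>0$ small. The code is then strictly convex in $x$. Its level sets are Lebesgue negligible, so its outputs have continuous distributions.

Finally, after reversing the interval if necessary, we have $R(0)\le R(1)<R(\lambda)$ for some $\lambda$. Let $\lambda_*$ be the first point after $\lambda$ at which $R$ equals $\frac12(R(1)+R(\lambda))$. On $\Theta=[0,\lambda_*]$, the point $\lambda_*$ is a strict local minimum that is not global. So b) fails. \qed

\subsection{Proof of Theorem \ref{defect}: the defect}

i) The strict lower bound is Corollary \ref{power}. For the upper bound, note that
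$$f(x,\theta_\lambda)^p\le(1-\lambda)^pf(x,\theta_0)^p+\lambda^pf(x,\theta_1)^p .$$
The classical superquantile is monotone and sublinear, so the same inequality holds for $R_f^p$. We conclude with $(1-\lambda)^p+\lambda^p\le2^{1-p}$.

iii) Let $s=-1/p$. The upper bound is Lemma \ref{lift} i). For the lower bound, apply Lemma \ref{test} with $y_i=H(A_i)^s$, $i=0,1$. As $S\to+\infty$,
$$R_{f_S}(\lambda)\longrightarrow(1-\alpha)^s\,\frac{(1-\lambda)H(A_0)^s+\lambda H(A_1)^s}{H(A_\lambda)^s}\in\,]0,+\infty].$$
The limit equals $(1-\alpha)^s$ at $\lambda=0$ and at $\lambda=1$. Hence the defect is at least $\Gamma_s$.

ii) For $-1<p<0$, combine iii) with Lemma \ref{slab}. For $p=0$, take $y_-=1$ and let $y_+\to+\infty$. Then $\ln y-\frac12(\ln y_-+\ln y_+)$ tends to infinity. So Lemma \ref{unbounded} applies with every $K\ge0$, and the defect exceeds $e^K$. \qed

\subsection{Proof of Proposition \ref{convex}: convex risk functions}

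For a log-concave density, $s_\alpha(\mu)\ge\alpha$ by Proposition \ref{kappa}, whose proof is independent of the present one. Sufficiency follows from Lemma \ref{lift} ii) applied to the code $rf$.

For necessity, take $X$ uniform on $[0,1]$. By Theorem \ref{main}, $\phi$ is bounded above. Apply Lemma \ref{test} to the intervals $[0,\alpha+(1-\alpha)h]$, $0<h\le1$. Limits of convex functions are convex, so
$$\rho(y,h):=\Psi^{-1}\big(h\Psi(y)\big)$$
is convex on $I\times\,]0,1]$. Since $\rho(y,h)\ge y=\rho(y,1)$, the limit
$$v(y):=\lim_{\varepsilon\downarrow0}\frac{\rho(y,1-\varepsilon)-y}\varepsilon$$
exists and is finite.

Given $y,y'\in I$, write $y=\delta y'+(1-\delta)z$ with $z\in I$ and $0<\delta<1$. By convexity,
$$\rho(y,1-\delta\varepsilon)-y\le\delta\big(\rho(y',1-\varepsilon)-y'\big).$$
Hence $v(y)\le v(y')$, so $v$ is constant. The continuous function $t\mapsto\Psi^{-1}(e^{-t})$ has right derivative $v$ at every point. It is therefore affine, and $\Psi$ is a decreasing exponential. \qed

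\subsection{Proof of Proposition \ref{range}: outputs of small range}

On $[m,M]$, the function $\Psi(y):=1+s-\ln(y/m)$ is positive and satisfies $\Psi\Psi''\le(1+s)\Psi'^2$. So $L_s(1/\Psi)$ is convex and increasing there. Extend it to the right of $M$ by its tangent, and to $]0,m]$ by an affine function with a small positive slope.

This defines a positive $(-s)$-concave function $\Psi$ on $]0,+\infty[$ that decreases strictly to $0$. By Theorem \ref{main}, a generator with $\gamma'=-\Psi$ is admissible. On $[m,M]$, $\gamma'$ differs from the logarithm by a constant. So the risk function of $f$ for $\gamma$ is the geometric one. \qed

\subsection{Proofs of Propositions \ref{kappa} and \ref{gauss}: computation of exponents}

Let $T$ be a $\mathcal C^2$ function on an interval, with $T'>0$, whose range contains the masses of all the sets in $\K$. Suppose that, for compact convex sets,
\begin{equation}\label{profile}
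\mu(A_0)=T(t_0),\quad\mu(A_1)=T(t_1)\quad\Longrightarrow\quad\mu(A_\lambda)\ge T(t_\lambda).
\end{equation}
The function $T-\alpha$ is $s$-concave on $\{T>\alpha\}$ exactly when $(T-\alpha)T''\le(1-s)T'^2$ there. Consequently,
\begin{equation}\label{formula}
s_\alpha(\mu)\ge1-\sup_{T>\alpha}\frac{(T-\alpha)T''}{T'^2},\qquad
\Gamma_1\le\sup_{\substack{T(t_0),T(t_1)>\alpha\\ \lambda\in[0,1]}}\frac{(1-\lambda)T(t_0)+\lambda T(t_1)-\alpha}{T(t_\lambda)-\alpha}.
\end{equation}
Both inequalities are equalities if there is an \emph{extremal family}. By this we mean closed convex sets $B(t)$ with $\mu(B(t))=T(t)$ and $B(t_\lambda)=(1-\lambda)B(t_0)+\lambda B(t_1)$.

\begin{proof}[Proof of Proposition \ref{kappa}]
Property \eqref{profile} holds with $T=L_\kappa^{-1}$ on $L_\kappa(]0,1])$. We have $T'=T^{1-\kappa}$, so
$$\frac{(T-\alpha)T''}{T'^2}=(1-\kappa)\Big(1-\frac\alpha T\Big).$$
Since $\kappa\le1$, the supremum is $(1-\kappa)(1-\alpha)$. This gives the first bound.

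Let $t_*:=L_\kappa(\alpha)<0$. The function $T$ is convex, so on $[t_*,0]$ it lies between its tangent at $t_*$ and its chord:
$$\alpha^{1-\kappa}(t-t_*)\le T(t)-\alpha\le\frac{1-\alpha}{|t_*|}(t-t_*).$$
The second supremum in \eqref{formula} is therefore at most $(1-\alpha)/(\alpha^{1-\kappa}|t_*|)$. This value is approached by taking $t_1=0$, letting $t_0\downarrow t_*$, and then letting $\lambda\downarrow0$. The second bound now follows from Theorem \ref{defect} iii).

It remains to give extremal families. For a convex body $B$, translated so that it contains the origin, take $B(t)=(1+t/n)B$. For independent standard exponential variables, take $B(t)=\{x:x_1\ge-t\}$. For the Pareto distribution, take $B(t)=[1-t/a,+\infty[$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gauss}]
i) With $T$ the distribution function of $X_1$, statement \eqref{profile} is Ehrhard's inequality for convex sets. It is proved in \cite{Ehr} for the Gaussian distribution and in \cite{HTW,BMZ} for Student distributions. The half-spaces $\{x:x_1\le t\}$ form an extremal family, which gives the formula. Since $T''(t)$ has the sign of $-t$, the supremum is $0$ when $\alpha\ge1/2$ and is positive otherwise.

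ii) Let $e^{-W}$ be one of the components of the mixture. The function $W$ is convex, and integrability gives $W(x)\ge c|x|-c'$ with $c>0$. For a unit vector $e$, the right derivative of $r\mapsto W(re)$ is at least $(W(re)-W(0))/r$. This exceeds $(n-1)/r$ for large $r$, uniformly in $e$. Summing over the components, we find $r_0>0$ such that $r\mapsto r^{n-1}\pi(re)$ is nonincreasing on $[r_0,+\infty[$ for every $e$, where $\pi$ is the density of $\mu$.

Let $\alpha_0:=\max_{|e|=1}\mu\{x:\langle e,x\rangle\le r_0\}$, which is less than $1$, and take $\alpha\ge\alpha_0$. The support function of any $A\in\K$ exceeds $r_0$ on the unit sphere. So $A$ contains the centred ball of radius $r_0$, and its radial function satisfies $r_A\ge r_0$. In polar coordinates,
$$\mu(A)=\int_{|e|=1}\int_0^{r_A(e)}r^{n-1}\pi(re)\,dr\,de .$$
The inner integral is an increasing concave function of $r_A(e)\in[r_0,+\infty[$. Moreover, $r_{A_\lambda}\ge(1-\lambda)r_{A_0}+\lambda r_{A_1}$. Hence \eqref{BM} holds with $s=1$, and Lemma \ref{slab} gives $s_\alpha(\mu)=1$.
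\end{proof}

\section{Conclusion}

A concave change of scale makes the superquantile usable for heavy-tailed losses. We have shown that, unless it is affine, it can preserve the quasi-convexity of design problems only if it is bounded above. The exponent $s_\alpha(\mu)$ then says exactly how it must approach its bound.

This separates the two examples put forward in \cite{LGGI}, whose estimators behave alike there. The geometric superquantile can rise by an arbitrary factor between two designs, for every input density with a logarithmic moment. At the level $0.95$, the harmonic superquantile rises by less than $2.7\%$ for every log-concave input, and not at all for Gaussian or Cauchy inputs.

We have not determined the exact defect for $0<p<1$, nor the best constant in Proposition \ref{range}.

\end{document}
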